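\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\RRM}{\mathrm{RRM}}
\newcommand{\nE}[1]{\|#1\|_{\Exp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Random Reshuffling with Momentum: A Short Analysis by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

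\begin{abstract}
Random reshuffling with momentum ($\RRM$) runs heavy-ball or Nesterov steps through a permuted data set. Qiu, Ma, and Milzarek proved that it has complexity $\cO(n^{-1/3}((1-\beta^m)T)^{-2/3})$ on smooth nonconvex sums of $n$ functions, where $\beta$ is the momentum parameter, $m$ the number of mini-batches, and $T$ the number of epochs. We give a short proof of their theorem, with the same hypotheses and smaller constants. It uses two facts: during an epoch the proxy iterates stay near a line segment, and the true iterates are averages of the proxy iterates. No Lyapunov sequence or estimate of momentum-weighted gradient sums is needed. The argument also yields the sharper bound $\cO(n^{-1/3}T^{-2/3}+((1-\beta^m)T)^{-1})$, whose leading term is free of $\beta$. Their theorems on global and last-iterate convergence follow from the same inequality.
\end{abstract}

\section{Introduction}
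We study the finite-sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
whose components $f_i:\R^d\to\R$ are smooth and possibly nonconvex. Random reshuffling ($\RR$) works in epochs, each of which takes gradient steps along all components in a permuted order. Adding a heavy-ball or Nesterov term to every step gives random reshuffling with momentum ($\RRM$), the form in which stochastic gradient descent with momentum is usually run. Its analysis has to account for gradients that are dependent within an epoch and for a momentum term that carries their errors into later epochs. The purpose of this paper is to show that both effects can be controlled with little more than Jensen's inequality.

\subsection{Related work}
Without momentum, the smallest squared gradient norm over $T$ epochs is $\cO(T^{-2/3})$ for arbitrary orders, and $\cO(n^{-1/3}T^{-2/3})$ in expectation for uniformly random orders and large $T$ \cite{MKR,NTPND}. Tseng \cite{Tseng} studied an incremental method with restricted momentum. Tran et al.\ \cite{SMG} and Liang and Xu \cite{LX} analyzed a variant whose momentum is frozen during each epoch.

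The results reproved here are due to Qiu, Ma, and Milzarek \cite{QMM}. Their main complexity theorem \cite[Theorem 4.1]{QMM} covers $\RRM$ for every $\beta\in[0,1)$, with mini-batches and extrapolation, and without bounded gradients. They also prove global convergence \cite[Theorem 5.1]{QMM} and, for definable $f$, convergence of the iterates \cite[Theorem 6.3]{QMM}. We know of no other proof of these theorems in this generality. The recent shuffling analyses in \cite{HPJ,MP} treat different algorithms, namely Muon and a proximal method without momentum.

Several of our tools are known. Proxy iterates are classical for the heavy-ball method \cite{GFJ}, and we apply the descent lemma to them once per epoch exactly as in \cite{QMM}. The description of momentum as iterate averaging is developed in \cite{SGD,Defazio}; see \cite{GPA} for a version with extrapolation. Centered partial sums of permuted gradients are standard for $\RR$ \cite{MKR} and are central in \cite{Li}. For iterate convergence, we use the trapping argument of Attouch, Bolte, and Svaiter \cite{ABS}, and we distinguish whether the objective gap or the error term dominates. Mordukhovich and P\'erez-Aros \cite{MP} use such a distinction for proximal $\RR$ to avoid the quasi-additivity condition of \cite{LMQ}.

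\subsection{Contributions}
Our contribution is the route to the basic descent estimate, which is proved in full in Section~\ref{sec:core}. Table~\ref{tab} compares it with the original.

\medskip\noindent\emph{Iteration complexity.} We bound the motion within an epoch by the actual displacement of the proxy iterate, and pass this bound to the true iterates by convexity. One computation covers arbitrary and random permutations and all admissible momentum parameters. It proves \cite[Theorem 4.1]{QMM} and removes a factor $(1-\beta^m)^{-2}$ from the error term.

\medskip\noindent\emph{Global convergence.} The limit $\nabla f(x^k)\to0$ follows because the squared gradient norms at the proxy iterates have summable upward increments. This replaces a subsequence construction.

\medskip\noindent\emph{Iterate convergence.} We need only the ordinary Kurdyka--{\L}ojasiewicz (KL) inequality, in place of the strengthened form from \cite{JLL} used in \cite{QMM}. It is the only non-elementary result that we quote, and it enters only in Section~\ref{sec:iterate}.

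\begin{table}[t]
\centering\small
\begin{tabular}{p{3.1cm}p{6.2cm}p{4.9cm}}
\toprule
\textbf{Step} & \textbf{Proof in \cite{QMM}} & \textbf{This paper}\\
\midrule
Gradient sums & general weights (Lemmas A.1, B.1) & centered partial sums (Lemma \ref{lem:chord})\\[1mm]
Momentum and\newline extrapolation & expansion in the gradients, then two coupled estimates (Lemmas B.2--B.4) & convex combinations (Lemma \ref{lem:avg})\\[1mm]
Descent & tuned Lyapunov sequence (Appendix C) & summed descent lemma\\[1mm]
Rate for large $T$ & $(1-\beta^m)^{-2/3}n^{-1/3}T^{-2/3}$ & $n^{-1/3}T^{-2/3}$\\
\bottomrule
\end{tabular}
\caption{The two proofs of the complexity theorem. The rates refer to uniform sampling.}
\label{tab}
\end{table}

\subsection{Notations}
We write $[q]=\{1,\dots,q\}$ and denote the Euclidean norm by $\|\cdot\|$. For random vectors we use the norm $\nE{X}:=(\Exp\|X\|^2)^{1/2}$. The starting point and the step sizes are deterministic, so every iterate takes finitely many values and all expectations are finite.

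\section{Algorithm and assumptions}\label{sec:alg}
Fix a batch size $b$ such that $m=n/b$ is an integer, parameters $\beta\in[0,1)$ and $\lambda\in[0,\frac{\beta}{1-\beta}]$, step sizes $\alpha_k>0$, and a point $x^1=\tilde x^1\in\R^d$. In epoch $k$, $\RRM$ selects a permutation $\pi^k$ of $[n]$, which determines the mini-batch gradients
\[
\cG_i^k(x):=\frac1b\sum_{\ell=(i-1)b+1}^{ib}\nabla f_{\pi^k_\ell}(x),\qquad i\in[m].
\]
Starting from $y_0^k=\tilde x^k$ and $y_1^k=x^k$, it computes, for $i=1,\dots,m$,
\begin{equation}\label{eq:rrm}
\hat y_i^k=y_i^k+\lambda(y_i^k-y_{i-1}^k),\qquad
d_i^k=\cG_i^k(\hat y_i^k),\qquad
y_{i+1}^k=y_i^k-\alpha_kd_i^k+\beta(y_i^k-y_{i-1}^k).
\end{equation}
The epoch ends with $\tilde x^{k+1}=y_m^k$ and $x^{k+1}=y_{m+1}^k$.

\begin{assumption}
The hypotheses are those of \cite{QMM}.
\begin{enumerate}[label=\textup{(A.\alph*)},leftmargin=8ex,itemsep=0pt]
\item\label{A1} Every $\nabla f_i$ is $L$-Lipschitz, and $f_i\ge\bar f$ for some $\bar f\in\R$.
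\item\label{A2} We have $\alpha_{k+1}\le\alpha_k$ for all $k$.
\item\label{A3} The permutations $\pi^1,\pi^2,\dots$ are independent and uniformly distributed.
\end{enumerate}
\end{assumption}

We treat two settings together. In the \emph{deterministic setting}, the permutations form an arbitrary fixed sequence, $\Exp$ has no effect, and $\kappa:=1$. Results in this setting hold for every realization of any sampling scheme. In the \emph{random setting}, \ref{A3} holds and $\kappa:=1/n$. We put
\[
\theta:=1-\beta^m\in(0,1]\qquad\text{and}\qquad h_k:=\frac{Lm\alpha_k}{1-\beta}.
\]
The step size restriction $\alpha_k\le\frac{(1-\beta)(1-\beta^m)}{4Lm}$ of \cite{QMM} then reads $h_k\le\theta/4$.

Replacing $f_i$ by $(f_i-\bar f)/L$ and $\alpha_k$ by $L\alpha_k$ changes neither the iterates nor $h_k$. Hence, \emph{in Section~\ref{sec:basic} and in all proofs, we take $L=1$ and $\bar f=0$.} The descent lemma gives $0\le f_i(x-\nabla f_i(x))\le f_i(x)-\frac12\|\nabla f_i(x)\|^2$, so that
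\begin{equation}\label{eq:self}
\frac1n\sum_{i=1}^n\|\nabla f_i(x)\|^2\le2f(x).
\end{equation}

\section{Challenges and basic properties}\label{sec:basic}

\subsection{Challenges and motivation}
When the iterates are expanded in the gradients $d_i^k$, the coefficients depend on $i$, $\beta$, and $\lambda$. Much of the work in \cite{QMM} goes into estimating these sums. We expand the iterates in \emph{proxy points} instead. The coefficients are then nonnegative and add up to one, so their individual values hardly matter. The proxy points themselves move by equally weighted steps. We compare them with the segment joining the first and last proxy point of the epoch, because the descent lemma already contains a negative term that pays for the length of this segment.

\subsection{Proxy iterates, averaging, and descent-type property}\label{sec:core}

\begin{definition}[Proxy iterates]
For $i\in[m+1]$, let $z_i^k:=y_i^k+\frac{\beta}{1-\beta}(y_i^k-y_{i-1}^k)$, and let $z^k:=z_1^k$.
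\end{definition}

The points $z^k$ are the proxy iterates of \cite{QMM}, and we have $z^1=x^1$ and $z_{m+1}^k=z^{k+1}$. Since $(1-\beta)z_i^k=y_i^k-\beta y_{i-1}^k$, the update \eqref{eq:rrm} becomes
\begin{equation}\label{eq:avgform}
z_{i+1}^k=z_i^k-\frac{h_k}{m}d_i^k,\qquad y_{i+1}^k=\beta y_i^k+(1-\beta)z_{i+1}^k.
\end{equation}
In particular, $z^{k+1}=z^k-h_k\bar d^k$, where $\bar d^k:=\frac1m\sum_{i=1}^md_i^k$. We track the numbers
\[
F_k:=\Exp f(z^k),\quad g_k:=\nE{\nabla f(z^k)},\quad \delta_k:=\nE{\bar d^k},\quad e_k:=\nE{x^k-z^k},\quad
\rho_k:=\Big[\frac1m\sum_{i=1}^m\nE{\hat y_i^k-z^k}^2\Big]^{1/2}.
\]

\begin{lemma}[Proxy iterates stay near a segment]\label{lem:chord}
Assume \ref{A1} and set $w_k:=h_k(\frac12\rho_k+\sqrt{\kappa F_k})$. In the norm $\nE{\cdot}$, every $z_i^k$ lies within distance $h_k\delta_k+w_k$ of both $z^k$ and $z^{k+1}$.
\end{lemma}

\begin{proof}
Let $\tau=(i-1)/m$. The point $(1-\tau)z^k+\tau z^{k+1}$ is within $h_k\delta_k$ of both $z^k$ and $z^{k+1}$, so it suffices to show that it is within $w_k$ of $z_i^k$. Put $c_j=1-\tau$ for $j<i$ and $c_j=-\tau$ for $j\ge i$. By \eqref{eq:avgform},
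\[
(1-\tau)z^k+\tau z^{k+1}-z_i^k=\frac{h_k}{m}\sum_{j=1}^mc_jd_j^k,\qquad
\sum_{j=1}^mc_j=0,\qquad \frac1m\sum_{j=1}^mc_j^2=\tau(1-\tau)\le\frac14.
\]
Replacing each $d_j^k$ by $\cG_j^k(z^k)$ changes $\frac1m\sum_jc_jd_j^k$ by at most $\frac1m\sum_j|c_j|\,\nE{\hat y_j^k-z^k}\le\frac12\rho_k$. What remains is
\[
V:=\frac1n\sum_{\ell=1}^n\tilde c_\ell X_\ell,\qquad \tilde c_\ell:=c_{\lceil\ell/b\rceil},\qquad X_\ell:=\nabla f_{\pi^k_\ell}(z^k),
\]
and we must show $\nE{V}^2\le\kappa F_k$. The Cauchy--Schwarz inequality and \eqref{eq:self} give $\|V\|^2\le\frac14\cdot2f(z^k)$, which settles the deterministic setting. In the random setting with $n\ge2$, let $\Exp_k$ be the expectation given $\pi^1,\dots,\pi^{k-1}$. By symmetry, $\Exp_k\langle X_\ell,X_{\ell'}\rangle$ has one value $p$ for $\ell=\ell'$ and one value $q$ for $\ell\ne\ell'$, and $|q|\le p\le2f(z^k)$. As $\sum_\ell\tilde c_\ell=0$,
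\[
\Exp_k\|V\|^2=\frac{p-q}{n^2}\sum_{\ell=1}^n\tilde c_\ell^{\,2}\le\frac{f(z^k)}{n}.
\]
Taking expectations finishes the proof.
\end{proof}

In the rest of this section, $\sum$ without limits stands for $\sum_{k=K}^T$, and
\[
\cE_{K,T}:=\frac2\theta\,h_Ke_K^2+2\kappa\sum h_k^3F_k.
\]
The complexity theorem uses only $K=1$, for which $e_K=0$.

\begin{lemma}[Averaging]\label{lem:avg}
Assume \ref{A1}--\ref{A2} and $h_K\le\theta/4$. For every $T\ge K$, both $\sum h_ke_k^2$ and $\sum h_k\rho_k^2$ are at most $\frac13\sum h_k\delta_k^2+\cE_{K,T}$.
\end{lemma}

\begin{proof}
By \eqref{eq:avgform}, each $y_i^k$ is a convex combination of $x^k,z_1^k,\dots,z_{m+1}^k$. So is $\hat y_i^k$, which lies between $y_i^k$ and $z_i^k$ because $0\le\lambda\le\frac\beta{1-\beta}$. All coefficients are deterministic and independent of $k$. In $x^{k+1}=y_{m+1}^k$, the coefficient of $x^k$ is $\beta^m=1-\theta$. Measuring distances from $z^{k+1}$ and using Lemma~\ref{lem:chord}, we get
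\begin{equation}\label{eq:lag}
e_{k+1}\le(1-\theta)(e_k+h_k\delta_k)+\theta(h_k\delta_k+w_k)=(1-\theta)e_k+h_k\delta_k+\theta w_k.
\end{equation}
For $k\ge K$, the bound $h_k\le\theta/4\le1/4$ implies
\[
h_k\delta_k+w_k\le\frac{h_k\delta_k}{\theta}+w_k\le u_k:=\frac14\delta_k+\frac18\rho_k+h_k\sqrt{\kappa F_k}.
\]
Let $\omega\in[0,1]$ be the mean coefficient of $x^k$ in $\hat y_1^k,\dots,\hat y_m^k$. We apply Jensen's inequality three times: to \eqref{eq:lag}, to the points $\hat y_i^k$ measured from $z^k$ (using Lemma~\ref{lem:chord}), and to $u_k$ with weights $\frac14,\frac18,\frac58$. This gives
\begin{equation}\label{eq:jensen}
e_{k+1}^2\le(1-\theta)e_k^2+\theta u_k^2,\qquad
\rho_k^2\le\omega e_k^2+(1-\omega)u_k^2,\qquad
u_k^2\le\frac14\delta_k^2+\frac18\rho_k^2+\frac85\kappa h_k^2F_k.
\end{equation}
Since $h_{k+1}\le h_k$, the first inequality yields $h_ke_k^2\le\theta^{-1}(h_ke_k^2-h_{k+1}e_{k+1}^2)+h_ku_k^2$. Therefore
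\[
\sum h_ke_k^2\le U:=\theta^{-1}h_Ke_K^2+\sum h_ku_k^2.
\]
The second inequality now gives $\sum h_k\rho_k^2\le U$, and then the third gives
\[
U\le\theta^{-1}h_Ke_K^2+\frac14\sum h_k\delta_k^2+\frac18U+\frac85\kappa\sum h_k^3F_k.
\]
Solving for $U$ produces the coefficients $\frac87\le2$, $\frac27\le\frac13$, and $\frac{64}{35}\le2$.
\end{proof}

\begin{proposition}[Summed descent property]\label{prop:descent}
Assume \ref{A1}--\ref{A2} and $h_K\le\theta/4$. For every $T\ge K$,
\begin{equation}\label{eq:main}
F_{T+1}+\sum h_k\Big[\frac{g_k^2+e_k^2}{2}+\frac{\delta_k^2}{24}\Big]
\le F_K+\cE_{K,T}
\le\Big[F_K+\frac2\theta\,h_Ke_K^2\Big]\exp\Big(2\kappa\sum h_k^3\Big).
\end{equation}
\end{proposition}

\begin{proof}
The descent lemma for the step $z^{k+1}=z^k-h_k\bar d^k$ can be written as
\[
f(z^{k+1})\le f(z^k)-\frac{h_k}{2}\|\nabla f(z^k)\|^2-\frac{h_k(1-h_k)}{2}\|\bar d^k\|^2+\frac{h_k}{2}\|\bar d^k-\nabla f(z^k)\|^2.
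\]
From $\nabla f=\frac1m\sum_{i=1}^m\cG_i^k$ we get $\nE{\bar d^k-\nabla f(z^k)}\le\rho_k$. As $h_k\le\frac14$ for $k\ge K$,
\begin{equation}\label{eq:onestep}
F_{k+1}+\frac12h_kg_k^2+\frac38h_k\delta_k^2\le F_k+\frac12h_k\rho_k^2.
\end{equation}
Sum over $k$, add $\frac12\sum h_ke_k^2$ to both sides, and apply Lemma~\ref{lem:avg}. Since $\frac38-\frac13=\frac1{24}$, this proves the first inequality. For the second, put $W_t:=F_K+\cE_{K,t}$ for $t\ge K-1$, the sum being empty for $t=K-1$. For $t\ge K$ we now know that $F_t\le W_{t-1}$, and hence $W_t=W_{t-1}+2\kappa h_t^3F_t\le\exp(2\kappa h_t^3)W_{t-1}$.
\end{proof}

\section{Iteration complexity}
Parts (a) and (b) below, with $D=(1-\beta^m)^{-2}[L/(1-\beta)]^3$, are exactly \cite[Theorem 4.1]{QMM}.

\begin{theorem}[Complexity bounds]\label{thm:complexity}
Run $\RRM$ with $\beta\in[0,1)$, $\lambda\in[0,\frac\beta{1-\beta}]$, and $0<\alpha_k\le\frac{(1-\beta)(1-\beta^m)}{4Lm}$, and assume \ref{A1}--\ref{A2}. In both settings and for every $T\ge1$,
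\begin{equation}\label{eq:complexity}
\sum_{k=1}^Th_k\,\Exp\|\nabla f(x^k)\|^2\le4L\,[f(x^1)-\bar f]\,\exp\Big(2\kappa\sum_{k=1}^Th_k^3\Big).
\end{equation}
Consequently, the following holds for every $D\ge[L/(1-\beta)]^3$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=5ex]
\item For arbitrary permutations, $\sum_{k=1}^T\alpha_k^3\le\frac1{Dm^3}$ implies
\[
\min_{k\in[T]}\|\nabla f(x^k)\|^2\le\frac{1+3Dm^3\sum_{k=1}^T\alpha_k^3}{m\sum_{k=1}^T\alpha_k}\cdot16(1-\beta)[f(x^1)-\bar f].
\]
\item Under \ref{A3}, $\sum_{k=1}^T\alpha_k^3\le\frac b{Dm^2}$ implies
\[
\min_{k\in[T]}\Exp\|\nabla f(x^k)\|^2\le\frac{1+3Dm^2b^{-1}\sum_{k=1}^T\alpha_k^3}{m\sum_{k=1}^T\alpha_k}\cdot16(1-\beta)[f(x^1)-\bar f].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\Exp\|\nabla f(x^k)\|^2\le(g_k+e_k)^2\le2(g_k^2+e_k^2)$, $e_1=0$, and $F_1=f(x^1)$. Thus \eqref{eq:main} with $K=1$ gives \eqref{eq:complexity}. Next, let $S:=\kappa Dm^3\sum_{k=1}^T\alpha_k^3\ge\kappa\sum_{k=1}^Th_k^3$, and note that $\kappa m^3=m^2/b$ in the random setting. In both (a) and (b), the hypothesis says $S\le1$. By convexity, $4\exp(2S)\le4(1+7S)\le16(1+3S)$. It remains to divide \eqref{eq:complexity} by $\sum_{k=1}^Th_k$.
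\end{proof}

\begin{corollary}[Constant step sizes]\label{cor:const}
Assume \ref{A1}, fix $T\ge1$, and choose the constant step size for which $h_k=\min\{\theta/4,(\kappa T)^{-1/3}\}$. In both settings,
\[
\frac1T\sum_{k=1}^T\Exp\|\nabla f(x^k)\|^2\le30L\,[f(x^1)-\bar f]\,\max\Big\{\frac{4}{(1-\beta^m)T},\ \frac{\kappa^{1/3}}{T^{2/3}}\Big\}.
\]
\end{corollary}

\begin{proof}
Use $\kappa\sum_{k=1}^Th_k^3\le1$ and $4\exp(2)\le30$ in \eqref{eq:complexity}.
\end{proof}

\begin{remark}[Comparison of the bounds]
The value of $D$ quoted before Theorem~\ref{thm:complexity} is the one defined in \cite[Section 3.2]{QMM}. The computation in \cite[Appendix C]{QMM} uses a value ten times as large. Theorem~\ref{thm:complexity} covers both. Under \ref{A3}, Corollary~\ref{cor:const} gives $\min_{k\in[T]}\Exp\|\nabla f(x^k)\|\le\varepsilon$ after $\cO(\theta^{-1}n\varepsilon^{-2}+\sqrt n\,\varepsilon^{-3})$ gradient evaluations. In \cite[Table 2]{QMM}, the factor $\theta^{-1}$ multiplies both terms. The gain can be seen in \eqref{eq:lag}, where the sampling error $w_k$ enters with the same weight $\theta$ by which $e_k$ contracts.
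\end{remark}

\section{Global convergence}
From now on we work in the deterministic setting, so the results hold for every sequence of permutations. We write $a_k:=g_k+e_k+\delta_k$. In our normalization,
\begin{equation}\label{eq:a}
\|\nabla f(x^k)\|\le g_k+e_k\le a_k\qquad\text{and}\qquad\|z^{k+1}-z^k\|\le h_ka_k.
\end{equation}
The next result is \cite[Theorem 5.1]{QMM}, without the upper bound on the step sizes.

\begin{theorem}[Global convergence]\label{thm:global}
Assume \ref{A1}--\ref{A2}, $\sum_{k=1}^\infty\alpha_k=\infty$, and $\sum_{k=1}^\infty\alpha_k^3<\infty$. Then:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=5ex,itemsep=0pt]
\item $\sum_{k=1}^\infty\alpha_k\|\nabla f(x^k)\|^2<\infty$ and $\min_{k\in[T]}\|\nabla f(x^k)\|^2=o\big((\sum_{k=1}^T\alpha_k)^{-1}\big)$.
\item The vectors $\nabla f(x^k)$, $\nabla f(z^k)$, and $x^k-z^k$ tend to zero. In particular, all accumulation points of $\{x^k\}_k$ and $\{z^k\}_k$ are stationary.
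\item The values $f(x^k)$ and $f(z^k)$ have a common finite limit.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $h_k\to0$, Proposition~\ref{prop:descent} applies for all large $K$. It shows that $\{F_k\}_k$ is bounded and $\sum_kh_ka_k^2<\infty$. Lemma~\ref{lem:avg} then gives $\sum_kh_k\rho_k^2<\infty$. Hence $h_k\delta_k\to0$ and $w_k\to0$, and the contraction \eqref{eq:lag} forces $e_k\to0$. For large $k$, \eqref{eq:onestep} and the Lipschitz continuity of $\nabla f$ give
\[
F_{k+1}\le F_k+\tfrac12h_k\rho_k^2,\qquad g_{k+1}^2\le(g_k+h_k\delta_k)^2\le g_k^2+h_ka_k^2.
\]
A nonnegative sequence with summable upward increments converges, so $F_k$ and $g_k$ converge. The limit of $g_k$ is zero, because $\sum_kh_kg_k^2<\infty=\sum_kh_k$. Now (b) follows from \eqref{eq:a}, and (c) from $|f(x^k)-f(z^k)|\le g_ke_k+\frac12e_k^2$.

The series in (a) converges by \eqref{eq:a}. For the rate, let $s_k\ge0$ be any sequence with $\sum_k\alpha_ks_k<\infty$. Since $\sum_k\alpha_k=\infty$, we have for every $N$
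\begin{equation}\label{eq:littleo}
\limsup_{T\to\infty}\Big(\sum_{k=1}^T\alpha_k\Big)\min_{k\in[T]}s_k
=\limsup_{T\to\infty}\Big(\sum_{k=N}^T\alpha_k\Big)\min_{k\in[T]}s_k
\le\sum_{k=N}^\infty\alpha_ks_k.
\end{equation}
The left side is therefore zero. Take $s_k=\|\nabla f(x^k)\|^2$.
\end{proof}

\section{Iterate convergence}\label{sec:iterate}

\begin{assumption}
As in \cite{QMM}, we add two conditions.
\begin{enumerate}[label=\textup{(B.\alph*)},leftmargin=8ex,itemsep=0pt]
\item\label{B1} The graph of $f$ belongs to an o-minimal structure on the real field, i.e., $f$ is definable.
\item\label{B2} The sequence $\{x^k\}_k$ has an accumulation point.
\end{enumerate}
\end{assumption}

Definability is preserved by our normalization. We use it only through Kurdyka's theorem \cite{Kurdyka}, in the form given in \cite[Section 4]{ABRS}.

\begin{lemma}[KL property]\label{lem:KL}
Let $f$ be continuously differentiable and definable, and let $x^*\in\R^d$. There are $r,\eta>0$ and a continuous concave function $\psi:[0,\eta)\to[0,\infty)$, of class $C^1$ on $(0,\eta)$, with $\psi(0)=0$ and $\psi'>0$, such that
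\[
\psi'(f(x)-f(x^*))\,\|\nabla f(x)\|\ge1\qquad\text{whenever }\|x-x^*\|<r\text{ and }0<f(x)-f(x^*)<\eta.
\]
\end{lemma}

We can now recover \cite[Theorem 6.3]{QMM}.

\begin{theorem}[Iterate convergence and finite length]
Assume \ref{A1}--\ref{A2} and \ref{B1}--\ref{B2}. Suppose that $\sum_{k=1}^\infty\alpha_k=\infty$ and $\sum_{k=1}^\infty\alpha_k^{1+\xi}<\infty$ for some $\xi\in(0,1)$. Then:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=5ex,itemsep=0pt]
\item $\sum_{k=1}^\infty\|z^{k+1}-z^k\|<\infty$, and $x^k$ converges to a stationary point of $f$.
\item $\sum_{k=1}^\infty\alpha_k\|\nabla f(x^k)\|<\infty$ and $\min_{k\in[T]}\|\nabla f(x^k)\|^2=o\big((\sum_{k=1}^T\alpha_k)^{-2}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x^*$ be an accumulation point of $\{x^k\}_k$. By Theorem~\ref{thm:global}, it is stationary, it is an accumulation point of $\{z^k\}_k$, and $F_k\to f(x^*)$. Take $r,\eta,\psi$ from Lemma~\ref{lem:KL}. We show that $\sum_kh_ka_k<\infty$.

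\emph{Step 1: A tail bound.} The sequences $\{e_k\}_k$ and $\{F_k\}_k$ are bounded, and $\sum_{j\ge k}h_j^3\le h_k\sum_{j\ge1}h_j^2$, where the last series converges. Hence there is $M>0$ with $\cE_{k,T}\le Mh_k$ for all $T\ge k$. For large $k$, letting $T\to\infty$ in \eqref{eq:main} with $K=k$ gives $\frac1{72}\sum_{j\ge k}h_ja_j^2\le F_k-f(x^*)+Mh_k$. With $c:=\frac1{72(1+M)}$, there is thus an index $k_0$ such that
\begin{equation}\label{eq:tail}
R_k:=c\sum_{j=k}^\infty h_ja_j^2\le\max\{F_k-f(x^*),\,h_k\}<\eta\qquad\text{for all }k\ge k_0.
\end{equation}

\emph{Step 2: A local estimate.} The function $\varphi(s):=\psi(s)+s^{1-\xi}/(1-\xi)$ is concave and increasing. We claim that
\begin{equation}\label{eq:local}
h_ka_k\le h_k^{1+\xi}+c^{-1}[\varphi(R_k)-\varphi(R_{k+1})]\qquad\text{if }k\ge k_0\text{ and }\|z^k-x^*\|<r.
\end{equation}
This is clear if $a_k\le h_k^\xi$, so suppose $a_k>h_k^\xi$. Then $R_k>0$. If $R_k\le h_k$, we have $R_k^{-\xi}a_k\ge1$. Otherwise $R_k\le F_k-f(x^*)$ by \eqref{eq:tail}, and Lemma~\ref{lem:KL} gives $\psi'(R_k)a_k\ge\psi'(F_k-f(x^*))g_k\ge1$. In both cases $\varphi'(R_k)a_k\ge1$. By concavity,
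\[
\varphi(R_k)-\varphi(R_{k+1})\ge\varphi'(R_k)\,c\,h_ka_k^2\ge c\,h_ka_k,
\]
which proves \eqref{eq:local}.

\emph{Step 3: Finite length.} Since $R_k\to0$ and $x^*$ is an accumulation point of $\{z^k\}_k$, we can choose $N\ge k_0$ with
\[
\|z^N-x^*\|+\Lambda<r,\qquad\text{where }\Lambda:=\sum_{k=N}^\infty h_k^{1+\xi}+c^{-1}\varphi(R_N).
\]
Suppose that $\|z^k-x^*\|<r$ for $k=N,\dots,t$. Summing \eqref{eq:local} gives $\sum_{k=N}^th_ka_k\le\Lambda$, and so $\|z^{t+1}-x^*\|<r$ by \eqref{eq:a}. By induction, $\sum_{k\ge N}h_ka_k\le\Lambda$. In view of \eqref{eq:a}, both series in the theorem converge. Hence $z^k\to x^*$, and $x^k\to x^*$ because $e_k\to0$. The rate in (b) follows from \eqref{eq:littleo} with $s_k=\|\nabla f(x^k)\|$, after squaring.
\end{proof}

\section{Conclusion and future directions}
The three convergence theorems of \cite{QMM} all follow from inequality \eqref{eq:main}. In its proof, the distribution of the permutations enters through one centered partial sum, and momentum enters through convex combinations. Keeping the two apart shortens the analysis and removes $\beta$ from the leading term of the complexity bound.

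We have not determined whether the factor $1-\beta^m$ in the restriction $h_k\le(1-\beta^m)/4$ can be dropped. It is the only remaining source of momentum dependence in Corollary~\ref{cor:const}.

\end{document}
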